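# Barriers in the nonsmooth landscape of blind deconvolution and its higher-rank analogue

Claude

*Autonomous unpublished manuscript*

**Abstract.** Díaz determined the critical points of the population $\ell_1$ objective for blind deconvolution, assuming a rank-one signal and independent Gaussian measurement vectors. We study how far this benign picture extends. At rank one, the description holds for all independent integrable vectors whose densities are positive near the origin. At higher rank, non-Gaussian measurements can create deep spurious minima. For a signal of rank $r$ and factors with $k\ge r$ columns, let $\beta(r,k)$ be the largest factor by which the objective may have to rise on the way to a solution, over all independent measurement vectors. We prove
$$
\frac{c\,r^{3/2}}{k\log(2k/r)}\le\beta(r,k)\le\min\Big\{\sqrt r,\ 1+\frac{12r}{\sqrt k}\Big\}
$$
for a numerical constant $c>0$. The worst barrier therefore has order $\sqrt r$ whenever $k=O(r)$. We also construct spurious minima for smooth laws arbitrarily close to the Gaussian in total variation: at rank two with independent vectors, and at rank one with dependent vectors that are each exactly Gaussian. With high probability, these examples persist in the sample objective once the number of measurements exceeds an example-dependent multiple of the dimension.

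## 1 Introduction

A common way to recover a low-rank matrix is to factor it and run a local method on the factors. For nonsmooth losses, the theory near the solutions covers every rank and wide classes of measurement distributions [1, 2]. Descriptions of the whole landscape are much narrower. They mostly treat rank one, with Gaussian or entrywise measurements [3, 4, 5, 6]. This paper asks whether those restrictions belong to the proofs or to the problem.

Let $M\in\mathbb R^{d_1\times d_2}$ have rank $r\ge1$. We observe $a_i^\top Mb_i$ for $m$ independent copies $(a_i,b_i)$ of a random pair $(a,b)$. For $W\in\mathbb R^{d_1\times k}$ and $X\in\mathbb R^{d_2\times k}$ with $k\ge r$, the *sample* and *population objectives* are
$$
f_S(W,X)=\frac1m\sum_{i=1}^m\big|a_i^\top(WX^\top-M)b_i\big|,\qquad f_P(W,X)=\mathbb E\big|a^\top(WX^\top-M)b\big|.
$$
Blind deconvolution is the case $r=k=1$, with $M=\bar w\bar x^\top$. When $a$ and $b$ are independent standard Gaussian vectors, Díaz [3] showed that the critical points of $f_P$ are the solutions together with
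$$
\{(w,x):\ \langle w,\bar w\rangle=\langle x,\bar x\rangle=0,\ wx^\top=0\}.\tag{1}
$$
His argument uses rotation invariance to write $f_P$ as a function of singular values.

### 1.1 Main contributions

A spurious minimum matters more when it is hard to leave, so we measure how high one must climb. If $f$ is either objective and $f(W,X)>0$, the *barrier* at $(W,X)$ is
$$
\frac1{f(W,X)}\ \inf_\gamma\ \max_{0\le t\le1}f(\gamma(t)),
$$
where $\gamma$ ranges over continuous paths from $(W,X)$ to a factorization of $M$. A barrier equal to one means that a solution can be reached with arbitrarily little ascent. Let $\beta(r,k)$ be the supremum of the barriers of $f_P$ over all dimensions, all signals of rank $r$, and all independent integrable $a,b$ not supported in proper subspaces.

**What extends.** At rank one, (1) remains valid for all independent integrable vectors with densities positive near the origin, after a change of the two normal vectors (Theorem 3.1). For independent Gaussian vectors, every barrier equals one at every rank (Theorem 3.2).

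**Deep wells.** Our main result shows that Gaussianity and rank one cannot both be dropped, and measures the failure. Theorems 3.2 and 3.5 give
$$
\frac{c\,r^{3/2}}{k\log(2k/r)}\le\beta(r,k)\le\min\Big\{\sqrt r,\ 1+\frac{12r}{\sqrt k}\Big\}.\tag{2}
$$
Thus $\beta(r,r)\asymp\sqrt r$, and overparameterizing by a constant factor does not change this order. Keeping $\beta(r,k)$ bounded requires $k\gtrsim r^{3/2}/\log(2r)$, while $k\ge r^2$ suffices. The lower bound is attained at local minimizers, with i.i.d. coordinates drawn from a mixture of two centered Gaussians that depends on $k+r$.

**Examples near the Gaussian.** The lower bound in (2) is informative only for large $r$. Theorem 3.3 gives barriers larger than one already at $r=k=2$, for independent vectors with smooth densities arbitrarily close to the Gaussian in total variation. It also shows that independence is needed in blind deconvolution itself, even when $a$ and $b$ are each standard Gaussian.

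**Sample objective.** With high probability, these barriers appear in $f_S$ whenever $m\ge C(d_1+d_2)$. The constant $C$ depends on the example but not on $d_1,d_2$ (Theorem 4.1).

### 1.2 Related work

The analysis in [3] follows that of Davis, Drusvyatskiy and Paquette [4] for phase retrieval. Ruan [7] sharpened the concentration of subdifferentials on which such arguments rest. Josz and Lai [5] described the landscape of the entrywise $\ell_1$ loss at rank one, and Guan and So [6] treated the symmetric case. Our proof of Theorem 3.1 uses the same reduction to a convex function of one variable as [5]. At higher rank, [9, 10] study whether the true signal is locally optimal under corruption.

The closest negative result is due to Wang, Díaz and Jiang [8]. They show that Gaussian robust phase retrieval, in any fixed dimension at least four, has spurious sample minimizers with probability bounded away from zero as $m\to\infty$. Their minimizers are produced by sampling and approach saddles of a benign population objective. Ours belong to the population objective, and their barriers do not shrink with $m$. Theorem 3.3 shares with [8] the mechanism of kinks overcoming negative curvature.

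For smooth losses, counterexamples under restricted isometry appear in [11]. In the positive semidefinite setting, overparameterizing by a factor that depends on the condition number removes spurious minima [12]. See [13] for rank-one measurements.

Building paths from segments that are convex in one block at a time is standard for neural networks [14, 15]. Lewis' change of density and factors of order $\sqrt r$ also occur in $\ell_1$ low-rank approximation [16]. Our lower bound borrows from compressed sensing the splitting of a vector of small $\ell_1$ norm into a sparse part and a flat part.

### 1.3 Outline

Section 2 collects notation and tools. Sections 3 and 4 treat the population and sample objectives, and Section 5 lists what remains open. The longer proofs are in the appendices.

## 2 Preliminaries

For matrices, $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_1$ are the operator, Frobenius, nuclear and entrywise $\ell_1$ norms. Singular values are ordered $\sigma_1\ge\sigma_2\ge\cdots$. We write $\operatorname{col}$ and $\operatorname{row}$ for column and row spaces, and $\mathcal R_k$ for the matrices of rank at most $k$. We set $\operatorname{sign}0=0$ and
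$$
\|E\|_P=\mathbb E|a^\top Eb|,\qquad \|v\|_b=\mathbb E|\langle b,v\rangle|.
$$
We only consider laws for which $\|\cdot\|_P$ is a finite norm. If $a$ and $b$ are independent, then
$$
\|E\|_P=\mathbb E\|E^\top a\|_b.\tag{3}
$$
Independent uniformly random coordinate vectors give a multiple of $\|\cdot\|_1$.

**Critical points.** As in [3], the chain rule shows that $(W,X)$ is critical for $f_P$ exactly when $YX=0$ and $Y^\top W=0$ for some subgradient $Y$ of $\|\cdot\|_P$ at $WX^\top-M$. By the subgradient inequality, $W$ then minimizes $f_P(\cdot,X)$ and $X$ minimizes $f_P(W,\cdot)$.

**Wells.** Let $B>1$. A *well of depth $B$* for a norm $\nu$ is a relatively open set $\mathcal U\subset\mathcal R_k\setminus\{M\}$ that contains a point $Z_0$ with
$$
\nu(M-Z)\ge B\,\nu(M-Z_0)\quad\text{for every $Z$ in the relative boundary of }\mathcal U.
$$

**Lemma 2.1.** *Let $\mathcal U$ be a well of depth $B$ for $\nu$.*

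1. *Let $h$ be a seminorm with $c_1\nu\le h\le c_2\nu$ on $M-\mathcal R_k$, where $c_1>0$ and $B'=Bc_1/c_2>1$. Then the well inequality holds for $h$ with depth $B'$. Moreover, $h(M-WX^\top)$ has a local minimizer with barrier at least $B'$.*
2. *Let $\nu=\|\cdot\|_P$. Extend $a$ and $b$ by nondegenerate centered coordinates, independent of one another and of $(a,b)$, and pad $M$ with zeros. Then the larger problem has a well of depth $B$.*

*Proof.* The well inequality for $h$ is immediate. The function $h(M-Z)$ is coercive on $\mathcal R_k$, so it attains its minimum over the closure of $\mathcal U$. Since $B'>1$, the minimizer lies in $\mathcal U$. Each of its factorizations is a local minimizer. Along any path from there to a solution, the product $WX^\top$ crosses the boundary of $\mathcal U$.

For the second item, write $E'$ for the original block of a matrix $E$. Conditional Jensen gives $\|E\|_P\ge\|E'\|_P$, with equality if $E$ vanishes outside that block. The map $Z\mapsto Z'$ is continuous and does not increase rank. Hence $\{Z\in\mathcal R_k:Z'\in\mathcal U\}$ is a well of depth $B$. ∎

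**Normed spaces.** We use two classical theorems.

- *Kadec–Snobar* [17]. Every $s$-dimensional subspace of a normed space is the range of a projection of norm at most $\sqrt s$.
- *Lewis* [18]. Suppose the support of an integrable random vector $e$ spans an $n$-dimensional space. Then that space has an inner product, with norm $|\cdot|$, for which $\mathbb E[e\otimes e/|e|]=I/n$. The integrand is zero when $e=0$.

**Gaussian matrices.** Let $H$ have $r$ columns and i.i.d. $N(0,1/r)$ entries. The following facts can be found in [19, 20, 21].

- **(G1)** If a closed set $\mathcal G$ has probability at least $1/2$, then $\mathbb P(\operatorname{dist}_F(H,\mathcal G)>u)\le e^{-ru^2/2}$. If $\phi$ is $L$-Lipschitz in the Frobenius norm, then $\mathbb P(\phi(H)>\mathbb E\phi(H)+Lu)\le e^{-ru^2/2}$.
- **(G2)** For fixed $A$, we have $\mathbb E\|AH\|\le\|A\|+\|A\|_F/\sqrt r$.
- **(G3)** If $V$ has $n\le r$ orthonormal columns, then $\mathbb P\big(\sigma_n(H^\top V)<1-\sqrt{n/r}-u\big)\le e^{-ru^2/2}$.

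## 3 Population objective

### 3.1 Landscape analysis for independent measurements

We first show that the description (1) does not need rotation invariance.

**Theorem 3.1 (Rank one).** *Let $r=k=1$ and $M=\bar w\bar x^\top$. Suppose that $a,b$ are independent and integrable, with densities that are positive near the origin. Put*
$$
\bar u=\mathbb E[\operatorname{sign}(\langle a,\bar w\rangle)a],\qquad \bar v=\mathbb E[\operatorname{sign}(\langle b,\bar x\rangle)b].
$$
*These vectors are nonzero, and the set of critical points of $f_P$ is*
$$
\{(w,x):wx^\top=M\}\ \cup\ \{(w,x):\langle w,\bar u\rangle=\langle x,\bar v\rangle=0,\ wx^\top=0\}.
$$

*Proof.* We have $\langle\bar u,\bar w\rangle>0$ and $\langle\bar v,\bar x\rangle>0$. Since $a^\top Mb\ne0$ almost surely, $\|\cdot\|_P$ is differentiable at $-M$, with gradient $-\bar u\bar v^\top$. This identifies the critical points with $wx^\top=0$. Solutions are critical because they are minimizers.

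Let $(w,x)$ be critical with $w,x\ne0$. If $x$ is parallel to $\bar x$, or $w$ to $\bar w$, then minimality in the other variable forces $f_P(w,x)=0$.

So suppose that $x$ and $\bar x$ are linearly independent, and let $\phi(t)=\|tx-\bar x\|_b$. The ratio $\langle b,\bar x\rangle/\langle b,x\rangle$ falls in each open interval with positive probability, because that event is a nonempty open cone. Hence $\phi$ is strictly convex. It is also coercive, so it has a unique minimizer $t_*$. By independence,
$$
f_P(w',x)=\mathbb E\Big[|\langle a,\bar w\rangle|\ \phi\Big(\frac{\langle a,w'\rangle}{\langle a,\bar w\rangle}\Big)\Big].
$$
The only minimizer over $w'$ is $t_*\bar w$. Thus $w$ is parallel to $\bar w$, a case already covered. ∎

At higher rank, independence still limits the barriers. The proof is in Appendix A.

**Theorem 3.2 (Upper bounds).** *Let $a,b$ be independent and $k\ge r$. Every barrier of $f_P$ is at most*
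$$
\min\{\sqrt r,\ 1+12r/\sqrt k\}.
$$
*If $b$ is standard Gaussian, every barrier equals one. For the entrywise $\ell_1$ loss with $d_1=k+r$, every barrier is at most $1+2r^{3/2}/(k+r)$.*

### 3.2 Wells near the Gaussian law

Theorem 3.2 excludes wells for independent vectors if $r=1$ or $b$ is Gaussian. Small changes in the law can defeat both conclusions. The proof is in Appendix B.

**Theorem 3.3.** *For every $\varepsilon\in(0,1/2)$ there is $B>1$ with the following property. In each setting below there is a law of $(a,b)$, with a smooth positive density and within total variation distance $\varepsilon$ of the standard Gaussian, for which some signal of rank $r$ has a well of depth $B$.*

1. ***Rank one.*** *Here $r=k=1$, $d_1,d_2\ge2$, and each of $a,b$ is standard Gaussian.*
2. ***Rank two.*** *Here $r=k=2$, $d_1,d_2\ge4$, and $a,b$ are independent and sub-Gaussian with a numerical constant.*

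*In particular, $f_P$ has a local minimizer with barrier at least $B$.*

### 3.3 Deep wells

The core of the paper is a construction for the entrywise loss.

**Proposition 3.4.** *There is a numerical constant $c_0>0$ such that the following holds. Let $k\ge r$ and $N=k+r$, and suppose that*
$$
B_0=\frac{c_0r^{3/2}}{k\log(2k/r)}>1.
$$
*Then some $M\in\mathbb R^{N\times N}$ of rank $r$ has a well of depth $B_0$ for $\|\cdot\|_1$.*

By the last assertion of Theorem 3.2, this depth is optimal for the entrywise loss in dimension $k+r$, up to a factor of order $\log(2k/r)$.

The proof is in Appendix C. We take $M$ to be a random oblique projection of rank $r$. Then $M-I$ has rank $k$, and its loss is only $N$. We enclose it in a hypersurface defined through the singular values of the displacement. A fixed displacement on this hypersurface violates the rank constraint by a definite margin, except with probability $e^{-cr^2}$. Displacements of small $\ell_1$ norm have few enough sparse approximations to allow a union bound.

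**Theorem 3.5 (Lower bound).** *Let $c=c_0/8$, and suppose that $k\ge r$ and*
$$
B=\frac{c\,r^{3/2}}{k\log(2k/r)}>1.
$$
*Let $d_1,d_2\ge k+r$, and let all coordinates of $a$ and $b$ be i.i.d. with law*
$$
p\,N(0,1)+(1-p)\,N(0,p^2),\qquad p=\frac1{4(k+r)}.
$$
*Then some signal of rank $r$ has a well of depth $B$, and $f_P$ has a local minimizer with barrier at least $B$.*

*Proof.* First take $d_1=d_2=N=k+r$. Each coordinate has absolute mean at most $2p\sqrt{2/\pi}$, so $\|E\|_P\le(8p^2/\pi)\|E\|_1$.

For the reverse bound, replace by zero every coordinate drawn from the component $N(0,p^2)$. By conditional Jensen, this does not increase $\|E\|_P$. Keeping only the outcomes in which $a$ and $b$ each have exactly one nonzero coordinate gives
$$
\|E\|_P\ge\frac2\pi p^2(1-p)^{2N-2}\|E\|_1\ge\frac{p^2}\pi\|E\|_1.
$$
Now apply Proposition 3.4 and both parts of Lemma 2.1. ∎

Since barriers are always at least one, Theorems 3.2 and 3.5 prove (2) for all $k\ge r$.

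## 4 Sample objective

A well is defined by function values alone. Transferring it to $f_S$ therefore needs no concentration of subdifferentials. The proof is in Appendix D.

**Theorem 4.1.** *Consider an example constructed for Theorem 3.3 or Theorem 3.5, and fix $B'\in(1,B)$. There is a constant $C$ such that, whenever $m\ge C(d_1+d_2)$, the objective $f_S$ has a local minimizer with barrier at least $B'$ with probability at least $1-2e^{-m/C}$. The constant depends only on $B'$ and on $\varepsilon$ or $(r,k)$, respectively.*

## 5 Conclusions

For independent measurement vectors, the population objective has no wells at rank one. When $k=O(r)$, its worst barrier has order $\sqrt r$, and additional samples do not remove the wells we construct.

The two sides of (2) do not match when $k/r$ is unbounded. The number of columns needed for bounded barriers is located only between $r^{3/2}/\log(2r)$ and $r^2$. Our deep wells also use signals supported on a block of size $k+r$, and coordinates whose kurtosis grows with $k$. We do not know whether log-concave measurements admit wells. Finally, we have not estimated how often a randomly initialized method enters one.

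## Appendix A. Proof of Theorem 3.2

Fix $(W,X)$ with $E=M-WX^\top\ne0$, and let $L=\operatorname{col}X$.

**Lemma A.1.** *Suppose that the rows of $E'-E$ lie in $L$ and that $V=\operatorname{col}E'+\operatorname{col}M$ has dimension at most $k$. Then the barrier at $(W,X)$ is at most $\max\{1,\|E'\|_P/\|E\|_P\}$.*

*Proof.* The rows of $M-E'$ lie in $L$. Hence $W'=(M-E')(X^\top)^+$, where $+$ denotes the pseudoinverse, satisfies $W'X^\top=M-E'$ and $\operatorname{col}W'\subset V$. Since $\dim V\le k$, there are matrices $W''$ arbitrarily close to $W'$ with column space exactly $V$. For each of them, choose $X''$ with $W''X''^\top=M$.

Follow the segments from $(W,X)$ to $(W'',X)$ and then to $(W'',X'')$. The objective is convex on each segment, so it never exceeds $\max\{f_P(W,X),f_P(W'',X)\}$. Let $W''\to W'$. ∎

**The bound $\sqrt r$.** Equip $F=L+\operatorname{row}M$ with the norm $\|\cdot\|_b$. The annihilator of $L$ in $F^*$ has dimension at most $r$. Apply the Kadec–Snobar theorem to it and take adjoints. This gives a projection $S$ on $F$ with kernel $L$ and norm at most $\sqrt r$.

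Obtain $E'$ by applying $S$ to each row of $E$. The rows of $E'-E$ lie in $L$. Since $S$ kills the rows of $WX^\top$, we get the same matrix by applying $S$ to the rows of $M$. Thus $\operatorname{col}E'\subset\operatorname{col}M$. By (3),
$$
\|E'\|_P=\mathbb E\|SE^\top a\|_b\le\sqrt r\,\|E\|_P,
$$
and Lemma A.1 applies. If $b$ is standard Gaussian, then $\|\cdot\|_b$ is Euclidean. Taking $S$ orthogonal gives barrier one.

**The entrywise loss with $d_1=k+r$.** Apply $S$ only to the $2r$ rows of $E$ with smallest $\ell_1$ norm. Restricted to those rows, the columns of $E'$ and $M$ span at most $r$ dimensions. There are $k-r$ other rows, so $\dim V\le k$. Moreover,
$$
\|E'\|_1\le\Big(1+\sqrt r\,\frac{2r}{k+r}\Big)\|E\|_1.
$$

**The bound $1+12r/\sqrt k$.** For $k\le144r$, this follows from the bound $\sqrt r$. Let $k>144r$, and put $n=\operatorname{rank}E\le k+r$. If $n\le k-r$, use Lemma A.1 with $E'=E$. We may therefore assume that $n>k-r>128r$.

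Apply Lewis' theorem to $e=E^\top a$, whose support spans $\operatorname{row}E$. We use the resulting inner product for the rest of the proof. Taking traces shows that $d\mathbb Q=|e|\,d\mathbb P$ is a probability measure. With $u=e/|e|$ and $\kappa=\|E\|_P$, we have
$$
\mathbb E_{\mathbb Q}[u\otimes u]=I/n,\qquad \mathbb E_{\mathbb Q}\|u\|_b=\kappa.
$$
The event $\|u\|_b\le2\kappa$ has $\mathbb Q$-probability at least $1/2$. Draw $u_1,\dots,u_{4r}$ independently, conditioned on this event. Then $\mathbb E\langle u_i,u_j\rangle^2\le2/n$ for $i\ne j$. For some outcome, their Gram matrix $\Gamma$ satisfies
$$
\|\Gamma-I\|_F^2\le32r^2/n\le r/4.
$$
So at most $r$ eigenvalues of $\Gamma$ are below $1/2$. If $z$ lies in the span of the remaining eigenvectors and $v=\sum_iz_iu_i$, then $|v|^2\ge\|z\|_2^2/2$. Consequently,
$$
\|v\|_b\le2\kappa\|z\|_1\le\kappa\sqrt{32r}\,|v|.\tag{4}
$$
These vectors $v$ form a subspace of dimension at least $3r$.

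The space $L\cap\operatorname{row}E$ contains $E^\top(\ker M^\top)$, so it has codimension at most $r$ in $\operatorname{row}E$. Hence (4) holds on a $2r$-dimensional subspace of $L\cap\operatorname{row}E$. Let $\Pi$ be the orthogonal projection onto it. Then
$$
\mathbb E\|\Pi e\|_b\le\kappa\sqrt{32r}\ \mathbb E_{\mathbb Q}|\Pi u|\le\kappa\sqrt{32r}\sqrt{2r/n}=\frac{8r\kappa}{\sqrt n}\le\frac{12r\kappa}{\sqrt k}.
$$
Obtain $E'$ by applying $I-\Pi$ to each row of $E$. Its rank is $n-2r\le k-r$, and (3) gives $\|E'\|_P\le(1+12r/\sqrt k)\kappa$. Lemma A.1 finishes the proof. ∎

## Appendix B. Proof of Theorem 3.3

We first work in dimension $d_1=d_2=2r$. Set
$$
M=\operatorname{diag}(I_r,0),\qquad Q=\operatorname{diag}(0,I_r),\qquad E_t=M+tQ\quad(0<t<1).
$$
For a law $\lambda$ of $(a,b)$, define
$$
Y(\lambda,t)=\mathbb E_\lambda[\operatorname{sign}(a^\top E_tb)\,ab^\top],\qquad y(\lambda,t)=\langle Y(\lambda,t),Q\rangle.
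$$

**Lemma B.1.** *Suppose that $Y(\lambda,t)$ is a multiple of $M$, and that the seminorm*
$$
\psi(\Delta)=\mathbb E_\lambda\big[|a^\top\Delta b|\,\mathbf 1\{a^\top E_tb=0\}\big]
$$
*vanishes only on multiples of $E_t$. Then a small ball around $-tQ$ in $\mathcal R_r$ is a well.*

*Proof.* Write $Z=-tQ-\Delta$, so that $M-Z=E_t+\Delta$. The scalar inequality $|u+v|\ge|u|+\operatorname{sign}(u)v+|v|\mathbf 1\{u=0\}$ gives
$$
\|E_t+\Delta\|_P\ge\|E_t\|_P+\langle Y(\lambda,t),\Delta\rangle+\psi(\Delta).
$$
For small $\Delta$, the constraint $\operatorname{rank}Z\le r$ forces
$$
\Delta_{11}=\Delta_{12}(tI+\Delta_{22})^{-1}\Delta_{21}=O(\|\Delta\|^2).
$$
Thus $\langle Y(\lambda,t),\Delta\rangle=O(\|\Delta\|^2)$. The function $\psi(\Delta)+\|\Delta_{11}\|$ is a norm, because the first block of $E_t$ is nonzero. It follows that $\|M-Z\|_P\ge\|E_t\|_P+c'\|\Delta\|$ for some $c'>0$ and all $Z\in\mathcal R_r$ near $-tQ$. ∎

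Write $\gamma$ for the standard Gaussian law, and let $\alpha=\varepsilon/4$. If $b\sim\gamma$ is independent of an integrable $a$ with $Ma\ne0$ almost surely, then
$$
y=\sqrt{2/\pi}\ \mathbb E\frac{t\|Qa\|^2}{\|E_ta\|}.\tag{5}
$$
This is positive when $a\sim\gamma$. It tends to zero as $t\to0$, by domination by $\|Qa\|$.

**Rank one.** Let $g\sim\gamma$ in $\mathbb R^2$ and $C=\operatorname{diag}(1,-1)$. Define
$$
\lambda_\eta=(1-\eta)\,\gamma\otimes\gamma+\eta\operatorname{Law}(g,Cg).
$$
For the second component, $y=-\mathbb E[\operatorname{sign}(g_1^2-tg_2^2)g_2^2]$, which tends to $-1$ as $t\to0$. By (5), we can fix $t$ such that
$$
y(\lambda_\alpha,t)<0<y(\lambda_0,t).
$$

Let $\gamma_t=N(0,\operatorname{diag}(t^2,1))$. Comparing densities shows that $t\gamma_t\le\gamma$. With an independent random sign $\xi$, put
$$
\zeta=t\operatorname{Law}\big(g,\ \xi(-tg_2,g_1)\big)+\gamma\otimes(\gamma-t\gamma_t).
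$$
This is a probability measure with both marginals equal to $\gamma$. On its first component, $a^\top E_tb=0$ and
$$
|a^\top\Delta b|=\big|\Delta_{12}g_1^2+(\Delta_{22}-t\Delta_{11})g_1g_2-t\Delta_{21}g_2^2\big|.
$$
The last expression vanishes almost surely only if $\Delta$ is a multiple of $E_t$.

Consider $\lambda=(1-\delta)\lambda_\eta+\delta\zeta$. For small $\delta\in(0,\alpha)$, the number $y(\lambda,t)$ is positive at $\eta=0$ and negative at $\eta=\alpha$. By continuity, choose $\eta$ at which it vanishes. Every component is invariant under $(a,b)\mapsto(Ca,Cb)$, so $Y(\lambda,t)$ is diagonal. It is therefore a multiple of $M$, and Lemma B.1 applies. Both marginals of $\lambda$ equal $\gamma$.

**Rank two.** Let $R_\phi$ denote planar rotation by $\phi$. Consider the finite group generated by
$$
\operatorname{diag}(R_{\pi/4},R_{3\pi/4})\quad\text{and}\quad\operatorname{diag}(1,-1,1,-1).
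$$
The two rotation blocks have disjoint spectra, so a matrix commuting with the group is block diagonal. Each block commutes with its rotation and with a reflection, and is therefore scalar. Since $E_t$ commutes with the group, $Y(\mu\otimes\mu,t)$ lies in the span of $M$ and $Q$ for every invariant law $\mu$.

Let $\omega$ be the invariant law that is uniform on the eight points
$$
(\cos\phi,\sin\phi,\cos3\phi,\sin3\phi),\qquad \phi\in\tfrac\pi4\mathbb Z.
$$
For $0<t<1$, averaging over the difference of the two angles gives
$$
y(\omega\otimes\omega,t)=\frac18\sum_\phi\operatorname{sign}(\cos\phi+t\cos3\phi)\cos3\phi=\frac{1-\sqrt2}4<0.
$$
Set $\mu_\eta=(1-\eta)\gamma+\eta\omega$. By (5) and symmetry in $a,b$, all terms with a Gaussian factor vanish as $t\to0$. So we can fix $t$ with
$$
y(\mu_\alpha\otimes\mu_\alpha,t)<0<y(\mu_0\otimes\mu_0,t).
$$

The matrices $uv^\top$ with $u,v$ unit vectors and $u^\top E_tv=0$ span the orthogonal complement of $E_t$. Indeed, if $\Delta$ is orthogonal to all of them, then $\Delta v$ is parallel to $E_tv$ for every $v$, which makes $E_t^{-1}\Delta$ scalar. Choose a finite spanning family $u_iv_i^\top$. Let $\zeta$ be uniform on the union of the group orbits of all the $u_i$ and $v_i$.

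Put $\mu=(1-\delta)\mu_\eta+\delta\zeta$. As before, there are $\delta,\eta\in(0,\alpha)$ with $y(\mu\otimes\mu,t)=0$. Then $Y(\mu\otimes\mu,t)$ is a multiple of $M$. Every pair $(u_i,v_i)$ is an atom of $\lambda=\mu\otimes\mu$, so Lemma B.1 applies. All atoms of $\mu$ have norm at most $\sqrt2$, which gives the sub-Gaussian bound.

**Smoothing and higher dimensions.** In both cases, $\lambda\ge(1-\varepsilon)\gamma\otimes\gamma$. Replace $(a,b)$ by $\sqrt{1-s^2}\,(a,b)+s(g',g'')$, where $g',g''$ are fresh independent standard Gaussian vectors. The new law has a smooth positive density and satisfies the same domination. It keeps the Gaussian marginals in the first case, and the independence and sub-Gaussian bound in the second.

As $s\to0$, the new norm converges to the old one uniformly on the Frobenius sphere. By Lemma 2.1, a well survives for small $s>0$. Finally, append independent standard Gaussian coordinates and use the second part of that lemma. ∎

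## Appendix C. Proof of Proposition 3.4

Fix the numerical constants
$$
\tau=10^{-5},\qquad \theta=\frac{\tau^2}{32\cdot63^2},\qquad \eta=\frac{\theta^2}{1000}.
$$
We make no attempt to optimize them. If $c_0$ is small enough, the hypothesis $B_0>1$ forces $k\le r^{3/2}$ and makes $r$ larger than any prescribed numerical constant. We use this throughout.

### C.1 The signal and the well

Let $G,H\in\mathbb R^{N\times r}$ be independent, with i.i.d. $N(0,1/r)$ entries. Almost surely,
$$
M=H(G^\top H)^{-1}G^\top
$$
is well defined and is a projection of rank $r$. Thus $Z_0=M-I$ has rank $k$, and $\|M-Z_0\|_1=N$.

Put $j=\lceil\theta r\rceil$ and $\ell=\lceil r/100\rceil$. Then $j\le2\theta r\le\ell\le r/50$. Define the continuous function
$$
g(\Delta)=\max\Big\{2\sigma_j(\Delta),\ \frac1{\tau\sqrt r}\Big(\sum_{i>\ell}\sigma_i(\Delta)^2\Big)^{1/2}\Big\}.
$$
Our well will be
$$
\mathcal U=\{Z\in\mathcal R_k:\ g(Z_0-Z)<1\}.
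$$
It contains $Z_0$. It excludes $M$ because $g(-I)\ge2$. On its relative boundary, $g(Z_0-Z)=1$.

To express the rank constraint, introduce the square matrix of order $N+r$
$$
\mathcal L(\Delta)=\begin{pmatrix}I+\Delta&\Delta H\\G^\top\Delta&G^\top\Delta H\end{pmatrix}
=\begin{pmatrix}I&0\\0&0\end{pmatrix}+\begin{pmatrix}I\\G^\top\end{pmatrix}\Delta\begin{pmatrix}I&H\end{pmatrix}.\tag{6}
$$

**Lemma C.1.** *If $Z_0-\Delta\in\mathcal R_k$, then $\operatorname{rank}\mathcal L(\Delta)\le N$.*

*Proof.* Let $v\in\ker(Z_0-\Delta)$. Set $x=(G^\top H)^{-1}G^\top v$ and $z=v-Hx$. Then $G^\top z=0$ and $z=v-Mv=-\Delta v$. Therefore
$$
\mathcal L(\Delta)\binom zx=\binom{z+\Delta v}{G^\top\Delta v}=0.
$$
The map $v\mapsto(z,x)$ is injective, so $\ker\mathcal L(\Delta)$ has dimension at least $r$. ∎

### C.2 A fixed displacement

The usual operator norm bounds for Gaussian matrices fail with probability exponentially small in $r$. We need $r^2$ in the exponent, and obtain it by allowing corrections of small rank.

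**Lemma C.2.** *Fix $\epsilon\in(0,1/10]$, and let $r$ be sufficiently large in terms of $\epsilon$. Fix $D\in\mathbb R^{N\times N}$ with $\|D\|\le1$ and $\|D\|_F\le\sqrt r$. Fix $U,V\in\mathbb R^{N\times n}$ with orthonormal columns, where $n\le r/25$. With probability at least $1-e^{-\epsilon^3r^2/2}$, there are matrices $\tilde G,\tilde H$ such that:*

1. *$G-\tilde G$ and $H-\tilde H$ have rank at most $\epsilon r$;*
2. *$\|\tilde G^\top D\|$, $\|D\tilde H\|$ and $\|\tilde G^\top D\tilde H\|$ are at most $63$;*
3. *$\|\tilde G^\top D\tilde H\|_F\ge\|D\|_F-63\epsilon\sqrt r$;*
4. *$\sigma_n(\tilde G^\top U)$ and $\sigma_n(\tilde H^\top V)$ are at least $1/2$.*

*Proof.* Let $\mathcal G$ be the closed set of pairs $(G,H)$ that satisfy
$$
\max\{\|G^\top D\|,\|DH\|,\|G^\top DH\|\}\le30,
$$
$$
\|G^\top DH\|_F\ge(1-2\epsilon)\|D\|_F,\qquad \min\{\sigma_n(G^\top U),\sigma_n(H^\top V)\}\ge3/5.
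$$
By (G2), applied conditionally for the third term, the three operator norms have means at most $2$, $2$ and $3$. So the first condition fails with probability at most $7/30$.

For fixed $A$, the variable $\|AH\|_F^2$ has mean $\|A\|_F^2$ and variance at most $2\|A\|_F^4/r$. Apply Chebyshev's inequality to $H$, and then conditionally to $G$. The second condition fails with probability at most $4/(\epsilon^2r)$. By (G3), the third fails with probability at most $2e^{-r/50}$. Hence $\mathbb P(\mathcal G)\ge1/2$.

Apply (G1) to the matrix obtained by stacking $G$ and $H$. With the stated probability, $(G,H)$ is within Frobenius distance $\epsilon^{3/2}\sqrt r$ of some $(G_0,H_0)\in\mathcal G$. At most $\epsilon r$ singular values of $G-G_0$ exceed $\epsilon$. Delete those terms from its singular value decomposition, and call the remainder $G_1$. Then
$$
\|G_1\|\le\epsilon,\qquad \|G_1\|_F\le\epsilon\sqrt r.
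$$
Set $\tilde G=G_0+G_1$, and define $H_1$ and $\tilde H$ in the same way. Items 1 and 4 follow, as do the bounds $\|\tilde G^\top D\|,\|D\tilde H\|\le31$. Finally,
$$
\tilde G^\top D\tilde H-G_0^\top DH_0=G_1^\top D\tilde H+G_0^\top DH_1.
$$
This difference has operator norm at most $61\epsilon$ and Frobenius norm at most $61\epsilon\sqrt r$. Items 2 and 3 follow. ∎

**Lemma C.3.** *Fix $\Delta$ with $g(\Delta)=1$. With probability at least $1-e^{-\theta^3r^2/128}$, the matrix $\mathcal L(\Delta)$ has at least $N+\theta r/2$ singular values that are at least $\theta$.*

*Proof.* We apply Lemma C.2 once, with $\epsilon=\theta/4$ and with $D,U,V$ depending only on $\Delta$. Let $\tilde{\mathcal L}$ denote (6) with $\tilde G,\tilde H$ in place of $G,H$. By item 1 and the second form of (6), the matrix $\mathcal L(\Delta)-\tilde{\mathcal L}(\Delta)$ has rank at most $2\epsilon r=\theta r/2$. Since $j\ge\theta r$, it suffices to prove
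$$
\sigma_{N+j}(\tilde{\mathcal L}(\Delta))\ge\theta.\tag{7}
$$

**Case 1: $\sigma_j(\Delta)=1/2$.** Write $\Delta=U\Sigma V^\top+\Delta_0$, where the first summand consists of the top $2\ell$ terms of the singular value decomposition. Since $g(\Delta)=1$,
$$
\|\Delta_0\|_F\le\tau\sqrt r,\qquad \|\Delta_0\|\le\tau\sqrt{r/\ell}\le10\tau.
$$
Use these $U,V$ and $D=\Delta_0/(10\tau)$. We have
$$
\tilde{\mathcal L}(U\Sigma V^\top)=
\begin{pmatrix}I&U\\0&\tilde G^\top U\end{pmatrix}
\begin{pmatrix}I&0\\0&\Sigma\end{pmatrix}
\begin{pmatrix}I&V\\0&\tilde H^\top V\end{pmatrix}^{\!\top}.
$$
If the left factor maps $(u,v)$ to $(u',v')$, item 4 gives $\|v\|\le2\|v'\|$ and $\|u\|\le\|u'\|+2\|v'\|$. So this factor is injective, with smallest singular value at least $1/3$. The same holds for the corresponding matrix built from $V$ and $\tilde H$.

The middle factor has at least $N+j$ singular values that are at least $1/2$. Thus the product has $\sigma_{N+j}\ge1/18$. By item 2, restoring $\Delta_0$ changes it by at most $10\tau(1+3\cdot63)=0.019$ in operator norm. This proves (7).

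**Case 2: $\sigma_j(\Delta)<1/2$.** Now $\sum_{i>\ell}\sigma_i(\Delta)^2=\tau^2r$. Obtain $\Delta_0$ by deleting the top $j$ terms of the singular value decomposition. Then
$$
\|\Delta_0\|\le1/2,\qquad \tau^2r\le\|\Delta_0\|_F^2\le\ell/4+\tau^2r\le r/4.
$$
Use $D=\Delta_0(I+\Delta_0)^{-1}$ and any admissible $U,V$. Here $\|D\|\le1$ and $\frac23\tau\sqrt r\le\|D\|_F\le\sqrt r$.

Put $K=\tilde G^\top D\tilde H$. Since $63\epsilon\le\tau/6$, items 2 and 3 give
$$
\frac{\tau^2r}4\le\|K\|_F^2\le2j\cdot63^2+r\sigma_{2j}(K)^2\le\frac{\tau^2r}8+r\sigma_{2j}(K)^2.
$$
Hence $\sigma_{2j}(K)\ge\tau/3$. Using $(I+\Delta_0)D=D(I+\Delta_0)=\Delta_0$, we factor
$$
\tilde{\mathcal L}(\Delta_0)=
\begin{pmatrix}I&0\\\tilde G^\top D&I\end{pmatrix}
\begin{pmatrix}I+\Delta_0&0\\0&K\end{pmatrix}
\begin{pmatrix}I&D\tilde H\\0&I\end{pmatrix}.
$$
The inverses of the triangular factors have norm at most $64$. Therefore
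$$
\sigma_{N+2j}(\tilde{\mathcal L}(\Delta_0))\ge\frac{\tau}{3\cdot64^2}\ge\theta.
$$
Replacing $\Delta_0$ by $\Delta$ changes this matrix by one of rank at most $j$, which proves (7). ∎

### C.3 Flat displacements

Set
$$
\Lambda=\log(11N/r),\qquad q=\lfloor\eta^2r/\Lambda\rfloor.
$$
Since $k\le r^{3/2}$ and $r$ is large, we have $q\ge\eta^2r/(2\Lambda)\ge1$. The function $x\log(11N/x)$ increases on $(0,N]$, so
$$
q\log(11N/q)\le\eta^2r\big(2+2\log(1/\eta)\big)\le\eta r.
$$
For integers $1\le s\le n$, the number of points of $\mathbb Z^n$ with $\ell_1$ norm at most $s$ is at most $2^s\binom{n+s}s\le(11n/s)^s$. Consequently,
$$
\#\{v\in\mathbb Z^N:\|v\|_1\le q\}\le e^{\eta r},\qquad
\#\{R\in\mathbb Z^{N\times N}:\|R\|_1\le q^2\}\le e^{2\eta^2r^2}.\tag{8}
$$

Let $\mathcal T$ be the set of matrices $R\in[-1,1]^{N\times N}$ such that $\|R\|_1\le q^2$ and every row and column has $\ell_1$ norm at most $q$. Each of them satisfies $\|R\|_F\le q$.

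**Lemma C.4.** *With probability at least $1-3e^{-r}$, every $R\in\mathcal T$ satisfies*
$$
\|G^\top R\|_F\le3q,\qquad \|RH\|_F\le3q,\qquad \|G^\top RH\|_*\le9q\sqrt r.
$$

*Proof.* Within each orthant, the constraints defining $\mathcal T$ describe flows in a bipartite network with integer capacities. By integrality of network flows, $\mathcal T$ is the convex hull of its integer points. It suffices to treat those points.

For fixed $v$, (G1) gives $\mathbb P(\|G^\top v\|>3\|v\|)\le e^{-2r}$, and likewise for $H$. Take a union bound over the first set in (8), which contains all rows and columns of the integer points. This proves the first two inequalities with failure probability at most $2e^{-r}$.

Condition on a matrix $G$ for which the first inequality holds throughout $\mathcal T$. For fixed $R$, the function $H\mapsto\|G^\top RH\|_*$ is $3q$-Lipschitz, because $\|AA'\|_*\le\|A\|_F\|A'\|_F$. Its mean is at most
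$$
\sqrt r\,\mathbb E\|G^\top RH\|_F\le3q\sqrt r.
$$
By (G1), it exceeds $9q\sqrt r$ with probability at most $e^{-2r^2}$. A union bound over the second set in (8) completes the proof. ∎

### C.4 Completion of the proof

Let $\rho=\eta q\sqrt r$ and $h=\rho/q^2$. Consider the deterministic set
$$
\mathcal D=\{\Delta:\ g(\Delta)=1,\ \|\Delta\|_1\le\rho\}.
$$
Partition $\mathcal D$ according to the result of rounding each entry toward zero to a multiple of $h$. By (8), there are at most $e^{2\eta^2r^2}$ classes. Fix a representative in each class.

Since $2\eta^2\le\theta^3/256$, with positive probability the conclusion of Lemma C.3 holds for all representatives and that of Lemma C.4 holds as well. Fix such a pair $G,H$, with $G^\top H$ invertible.

Let $\Delta\in\mathcal D$ have representative $\Delta'$. The entries of $\Delta-\Delta'$ are at most $2h$ in absolute value, and $\|\Delta-\Delta'\|_1\le2hq^2$. At most $q$ of its rows and at most $q$ of its columns have $\ell_1$ norm above $2hq$. Separating those rows and columns gives
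$$
\Delta-\Delta'=R_0+2hR,\qquad \operatorname{rank}R_0\le2q\le2\eta r,\qquad R\in\mathcal T.
$$
By (6), the difference $\mathcal L(\Delta)-\mathcal L(\Delta')$ is the sum of a matrix of rank at most $2\eta r$ and the two matrices
$$
A_1=2h\begin{pmatrix}R&RH\\G^\top R&0\end{pmatrix},\qquad
A_2=2h\begin{pmatrix}0&0\\0&G^\top RH\end{pmatrix}.
$$
Since $hq=\eta\sqrt r$, Lemma C.4 gives $\|A_1\|_F\le9\eta\sqrt r$ and $\|A_2\|_*\le18\eta r$.

Split off from $A_1$ and $A_2$ the singular values larger than $\theta/3$. We find that $\mathcal L(\Delta)-\mathcal L(\Delta')$ is within $2\theta/3$, in operator norm, of a matrix of rank at most
$$
\Big(2\eta+\frac{729\eta^2}{\theta^2}+\frac{54\eta}\theta\Big)r<\frac{\theta r}2.
$$
If $\mathcal L(\Delta)$ had rank at most $N$, then $\mathcal L(\Delta')$ would have fewer than $N+\theta r/2$ singular values that are at least $\theta$. This contradicts the choice of $G,H$. By Lemma C.1, no $\Delta\in\mathcal D$ satisfies $Z_0-\Delta\in\mathcal R_k$.

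Every point $Z$ of the relative boundary of $\mathcal U$ therefore has $\|Z_0-Z\|_1>\rho$. Hence
$$
\frac{\|M-Z\|_1}{\|M-Z_0\|_1}\ge\frac\rho N-1.
$$
Finally, $N\le2k$ and $\Lambda\le5\log(2k/r)$, so
$$
\frac\rho N\ge\frac{\eta^3r^{3/2}}{20\,k\log(2k/r)}\ge2B_0
$$
provided that $c_0\le\eta^3/40$. Since $B_0>1$, the set $\mathcal U$ is a well of depth $B_0$. ∎

## Appendix D. Proof of Theorem 4.1

Write $\|E\|_S=\frac1m\sum_i|a_i^\top Eb_i|$ and $n=k+r$. Choose $\delta\in(0,1)$ with $B(1-\delta)/(1+\delta)\ge B'$. By Lemma 2.1, it suffices to prove
$$
\big|\|E\|_S-\|E\|_P\big|\le\delta\|E\|_P\quad\text{on }\ \mathcal K=\{E\in\mathcal R_n:\|E\|_F=1\}.\tag{9}
$$
All constants below are independent of $d_1,d_2$.

For independent standard Gaussian vectors, Jensen's inequality gives
$$
\|E\|_P=\sqrt{2/\pi}\ \mathbb E\Big(\sum_i\sigma_i(E)^2g_i^2\Big)^{1/2}\ge\frac2\pi\|E\|_F.
$$
Thus $\|E\|_P\ge\kappa\|E\|_F$ in each of our examples. For Theorem 3.3 we can take $\kappa=1/\pi$, because the law dominates half the Gaussian law. For Theorem 3.5 we can take $\kappa=2p^2/\pi$, by conditioning on the mixture components.

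In every example, $a$ and $b$ are sub-Gaussian with a numerical constant. A product of two sub-Gaussian variables is subexponential, whether or not they are independent. The singular value decomposition then shows that $a^\top Eb$ has subexponential norm $O(\sqrt n)$ for $E\in\mathcal K$. In particular, $U_P=\sup_{\mathcal K}\|E\|_P=O(\sqrt n)$.

For $s\in(0,1/4)$, the set $\mathcal K$ has a Frobenius $s$-net of cardinality at most $(9/s)^{(d_1+d_2+1)n}$ [22, Lemma 3.1]. By Bernstein's inequality and a union bound, there is $C=C(s,n)$ with the following property. If $m\ge C(d_1+d_2)$, then $|\|E\|_S-\|E\|_P|\le s$ on the net with probability at least $1-2e^{-m/C}$.

Each element of $\mathcal K$ differs from a net point by a sum of two matrices in $\mathcal R_n$, each of Frobenius norm at most $s$. So $U_S=\sup_{\mathcal K}\|E\|_S$ satisfies $U_S\le U_P+s+2sU_S$, and hence $U_S\le2(U_P+s)$. It follows that
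$$
\sup_{E\in\mathcal K}\big|\|E\|_S-\|E\|_P\big|\le s+2s(U_S+U_P)=O(s\sqrt n).
$$
Choosing $s$ so that the right side is at most $\delta\kappa$ proves (9). ∎
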